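\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bA}{\mathbf{A}}

\begin{document}

\title{Tail bounds with decoupled portfolio weights:\\ a converse to Chernoff's method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When an exponential bound on the shortfall probability of independent investments is minimized, the weights decouple: each is proportional to a score computed from that investment alone. We prove converses to this fact. We consider bounds that are symmetric, scale invariant, and continuous and strictly decreasing in the threshold, and scores that are positive exactly when the expected return exceeds the target. If the optimal weights of such a bound decouple, its optimal value is a function of a sum of one-investment terms. It follows that a decoupling refinement of Bennett's inequality is never below $1/e$ times the optimal Chernoff bound. We then find all decoupling bounds that respect second-order stochastic dominance, both for known bounded laws and for given means, variances and floors. They are built from mixtures of cumulant generating functions, and Chernoff's bound is the smallest. Finally, given means, variances and floors, suppose some portfolio has worst-case shortfall probability at most $\varepsilon$. The best guarantee a decoupled allocation rule can offer over all such markets is of order $1/\ln(1/\varepsilon)$, and the mean-variance rule attains this order.
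\end{abstract}

\section{Introduction}

This article asks how sharp a tail bound for heterogeneous independent random variables can be if the portfolio that minimizes it is to be computed one investment at a time.

We begin with three classical forms of Bennett's inequality \cite{Ben62,Hoe63,Jeb18}.

\begin{thm}[Bennett, 1962; Hoeffding, 1963; Jebara, 2018]
\label{thm:classical}
Let $Y_1,\ldots,Y_n$ be independent with $\E Y_i=0$, $\E Y_i^2\le\sigma_i^2$ and $Y_i\le s_i$. Put $v_i=\sigma_i^2/s_i^2$. For $t>0$,
\begin{equation}
\label{eq:classical}
\Pr\Big(\sum_{i=1}^n Y_i\ge t\Big)\le \inf_{\lambda\ge0}e^{-\lambda t}\prod_{i=1}^n G(v_i,\lambda s_i),
\end{equation}
where $G(v,u)$ is any one of
\[
G_{\rm Ben}=e^{v(e^u-1-u)}\ \ge\ G_{\rm Jeb}=1+v(e^u-1-u)\ \ge\ G_{\rm Hoe}=\frac{ve^u+e^{-vu}}{1+v}.
\]
The last choice is the exact supremum of $\E e^{\lambda Y_i}$. It is attained by the centered two-point law with mass $v_i/(1+v_i)$ at $s_i$.
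\end{thm}

Suppose investment $i$ returns $\tau+m_i-Y_i$, where $\tau$ is a target and $m_i$ is the expected excess over it. A portfolio with proportions $\alpha_i$ fails to beat the target when $\sum\alpha_iY_i\ge\sum\alpha_im_i$. Jebara \cite{Jeb18} observed that the substitution $\lambda_i=\lambda\alpha_i$ splits the minimization of his bound into $n$ scalar problems, which he solved with Lambert's function. Each optimal weight is therefore proportional to a score that ignores the other investments, and the optimized bound is a product of individual factors. The same argument applies to any bound of Chernoff's form. For known laws the resulting exponent is Stutzer's performance index \cite{Stu00}.

Much sharper inequalities are known. Talagrand \cite{Tal95} and Fan, Grama and Liu \cite{FGL12} restored the factor missing from exponential bounds. Bentkus \cite{Ben04} and Pinelis \cite{Pin14} replaced exponentials by truncated powers. For nonnegative variables with given means, Ling \cite{Lin26} recently found the exact bound. It is natural to hope for a bound that has such gains and still yields decoupled weights.

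We show that no refinement of Bennett's inequality can do both, under mild conditions stated in Section~\ref{sct:decoupling}. The reason is that decoupled weights force a product formula for the optimal value, whatever the origin of the bound. Adding consistency with stochastic dominance leads to a complete classification, in which moment generating functions appear without having been assumed. We also determine, up to a constant, what decoupling costs in true worst-case shortfall probability.

The closest earlier work is in decision theory. Mu, Pomatto, Strack and Tamuz \cite{MPST24} showed that monotone additive statistics of bounded variables are mixtures of normalized cumulant generating functions. They also linked these statistics to the avoidance of dominated combinations of separate choices, a question studied in \cite{RW09} and, for games, in \cite{SSTW25}. Whitmeyer \cite{Whi26} treats additive statistics on laws with finitely many moments. Our Theorem~\ref{thm:rules} follows this line, using separation together with a version for sets of laws of a theorem of Aubrun and Nechita \cite{AN09}. The bounds considered here, however, are not assumed additive, and only their minimizers are constrained. To recover a bound from its minimizers we use polygonal paths, as in Samuelson's theory of revealed preference \cite{Sam48}. The smooth counterpart of that step in consumer theory is Houthakker's indirect additivity \cite{Hou60}.

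Section~\ref{sct:decoupling} proves the product formula and the limit on refining Bennett's inequality. Section~\ref{sct:classifying} gives the classification, and Section~\ref{sct:portfolio} the consequences for portfolios. The appendices contain the facts on convexity and large deviations that the proofs use.

\section{Decoupling a tail bound}
\label{sct:decoupling}

A \emph{risk} $R$ is a set of laws of centered random variables $Y$ such that
\[
0<\sup_{Y\in R}\E Y^2<\infty,\qquad s(R):=\sup_{Y\in R}\operatorname{ess\,sup}Y<\infty .
\]
It records what is known about one variable. We fix a \emph{model}, meaning a family of risks closed under multiplication by positive constants. In the \emph{Bennett model} the risks are
\[
R(\sigma,s)=\{Y:\ \E Y=0,\ \E Y^2\le\sigma^2,\ Y\le s\},\qquad \sigma,s>0.
\]
In the \emph{known-law model} they are all the single laws that are bounded, centered and nondegenerate.

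A \emph{position} is a list $x=(t;R_1,\ldots,R_n)$ with $0<t<\sum s(R_i)$. A \emph{loss} of $x$ is a variable $L=\sum Y_i-t$ with independent $Y_i\in R_i$. We write $x^k$ for the position with threshold $kt$ and $k$ copies of each risk. With $\Lambda_R(\lambda)=\sup_{Y\in R}\ln\E e^{\lambda Y}$, the exact worst-case tail and the optimal Chernoff bound are
\[
Q(x)=\sup_L\Pr(L\ge0),\qquad C(x)=\inf_{\lambda\ge0}\exp\Big(\sum_i\Lambda_{R_i}(\lambda)-\lambda t\Big).
\]
In the Bennett model, $C$ is \eqref{eq:classical} with $G=G_{\rm Hoe}$.

A \emph{criterion} is a real function $B$ of positions such that
\begin{enumerate}
\item $B$ is unchanged by permuting the risks, and by multiplying $t$ and all the risks by the same positive constant;
\item $B$ is continuous and strictly decreasing in $t$.
\end{enumerate}
A \emph{tail bound} is a criterion with $B\ge Q$.

An \emph{asset} is a pair $A=(m;R)$ with \emph{edge} $m\in[0,s(R))$. If $m>0$ it is also a position. A \emph{market} $\bA$ is a finite list of assets $(m_i;R_i)$ whose edges are not all zero. An allocation $\alpha\ge0$ with $\sum\alpha_im_i>0$ gives the position
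\[
\alpha\bA=\Big(\sum_i\alpha_im_i;\ \alpha_1R_1,\ldots,\alpha_nR_n\Big),
\]
where risks of weight zero are dropped. By scale invariance we need not normalize $\alpha$.

A \emph{local rule} is a function $w(m,R)$ that is zero for $m=0$ and positive for $m>0$. We write $w\bA$ for the position obtained from $\alpha_i=w(m_i,R_i)$. A criterion \emph{decouples} if there is a local rule $w$ such that, in every market,
\[
B^*(\bA):=\inf_\alpha B(\alpha\bA)=B(w\bA).
\]
The minimizer need not be unique, and no regularity of $w$ is assumed. The three bounds in Theorem~\ref{thm:classical} are decoupling tail bounds.

We state the result for the Bennett model first. Its hypothesis concerns only homogeneous sums, while its conclusion holds for all sums.

\begin{thm}
\label{thm:barrier}
Let $B$ be a decoupling tail bound in the Bennett model. Suppose $B$ is at most the right side of \eqref{eq:classical} whenever all the risks are equal. Then $B(x)\ge C(x)/K$ for every position $x$, where
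\[
K=e\ \text{ for }G_{\rm Ben},\qquad K=4/3\ \text{ for }G_{\rm Jeb},\qquad K=1\ \text{ for }G_{\rm Hoe}.
\]
\end{thm}

This will follow from our main theorem, which holds in every model.

\begin{thm}
\label{thm:product}
Let a criterion $B$ decouple with local rule $w$. Then $w(m,R)$ is nondecreasing in $m$, and there is a strictly decreasing function $h$ on $(0,\infty)$ such that, for every market,
\[
B^*(\bA)=h(I(\bA)),\qquad\text{where}\quad I(\bA)=\sum_i\int_0^{m_i}w(u,R_i)\,du .
\]
\end{thm}

\begin{proof}
Take $0<m<m'<s(R)$, and let $w,w'$ be the weights in the market $(m;R),(m';R)$. Swapping the weights leaves the risks unchanged up to order. By optimality it cannot increase the threshold, so $wm+w'm'\ge w'm+wm'$. Hence $w'\ge w$. In particular $I$ is well defined. By varying one edge and taking copies, we see that its range is $(0,\infty)$.

Next consider markets $\bA,\tilde\bA$ with the same risks and with edges $m_i,\tilde m_i$. We have
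\begin{equation}
\label{eq:move}
\sum_i w(m_i,R_i)(\tilde m_i-m_i)\ge0\quad\Longrightarrow\quad B^*(\tilde\bA)\le B^*(\bA),
\end{equation}
and a strict inequality on the left gives a strict one on the right. Indeed, using the optimal weights of $\bA$ in $\tilde\bA$ gives the same risks as $w\bA$, with the threshold raised by the sum in \eqref{eq:move}.

Now let $\bA=(m_i;R_i)_i$ and $\bA'=(m'_j;R'_j)_j$ be arbitrary markets with $I(\bA)<I(\bA')$. We claim that $B^*(\bA')<B^*(\bA)$. Merge the two markets, multiply the edges of the first by $\xi\in[0,1]$, and multiply those of the second by $\eta\in[0,1]$. For $(\xi,\eta)\ne(0,0)$ let $F(\xi,\eta)$ be the optimal value. Assets with no edge get no weight, so $F(1,0)=B^*(\bA)$ and $F(0,1)=B^*(\bA')$. Put
\[
f(\xi)=\sum_i m_i\,w(\xi m_i,R_i),\qquad g(\eta)=\sum_j m'_j\,w(\eta m'_j,R'_j).
\]
These functions are nondecreasing and positive on $(0,1]$, with $\int_0^1f=I(\bA)$ and $\int_0^1g=I(\bA')$. By \eqref{eq:move}, a step from $(\xi,\eta)$ to $(\tilde\xi,\tilde\eta)$ does not increase $F$ if
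\begin{equation}
\label{eq:step}
f(\xi)(\tilde\xi-\xi)+g(\eta)(\tilde\eta-\eta)\ge0.
\end{equation}

Choose $\eta_0\in(0,1)$ with $\int_{\eta_0}^1g>I(\bA)$, and set $g(\eta)=g(1)$ for $\eta>1$. For a positive integer $N$ define
\[
\xi_k=1-\frac kN,\qquad \eta_{k+1}=\eta_k+\frac{f(\xi_k)}{Ng(\eta_k)} .
\]
Each increment of $\eta$ is at most $\Delta=f(1)/(Ng(\eta_0))$. Since $g$ is nondecreasing,
\[
\int_{\eta_0}^{\eta_N}g\ \le\ \sum_{k<N}g(\eta_k)(\eta_{k+1}-\eta_k)+\Delta g(1)
\ =\ \frac1N\sum_{k<N}f(\xi_k)+\Delta g(1).
\]
The right side tends to $I(\bA)$, so $\eta_N<1$ for large $N$. Every step of the path
\[
(1,0)\to(\xi_0,\eta_0)\to\cdots\to(\xi_N,\eta_N)\to(0,1)
\]
then stays in the unit square and satisfies \eqref{eq:step}. The last step satisfies it strictly. This proves the claim.

Finally suppose $I(\bA)=I(\bA')$. Multiplying the edges of $\bA$ by $\theta\in(0,1)$ gives a market $\bA_\theta$ with smaller $I$. Let $\alpha$ be the optimal weights of $\bA$. Then $B^*(\bA')<B^*(\bA_\theta)\le B(\alpha\bA_\theta)$, and the last quantity tends to $B^*(\bA)$ as $\theta\uparrow1$. Exchanging the roles of the markets gives $B^*(\bA')=B^*(\bA)$.
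\end{proof}

Theorem~\ref{thm:product} implies that $B^*$ ranks two markets exactly as it ranks $n$ copies of each. This lets us transfer large-deviation information to finite sums.

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Fix $x$ and $0<p<C(x)/K$. Let $v=p/(1-p)$ and $R=R(\sqrt v,1)$. We first check that
\begin{equation}
\label{eq:top}
\inf_{u\ge0}e^{-u}G(v,u)\le Kp .
\end{equation}
For $G_{\rm Ben}$ take $u=\ln(1/p)$, which gives $pe^{1-vu}$. For $G_{\rm Hoe}$ let $u\to\infty$. For $G_{\rm Jeb}$ take $u=1/v$, which gives $p(1+1/u)(1-e^{-u})$. This is at most $4p/3$ exactly when $(1+u)e^{-u}\ge1-u/3$. That inequality is clear for $u\ge3$. On $[0,3)$ the logarithm of the ratio of its two sides vanishes at $0$ and has derivative $(u-1)^2/((1+u)(3-u))\ge0$.

By \eqref{eq:top} and the hypothesis, there are $m\in(0,1)$ and $b<C(x)$ such that the asset $A=(m;R)$ satisfies $B(A^n)\le b^n$ for all $n$. A local rule gives equal weights to equal assets, so
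\[
h(nI(A))=B(A^n)\le b^n .
\]
The two-point law of Theorem~\ref{thm:classical} also shows that $Q(A)\ge p$.

By Lemma~\ref{lem:convex}(b,c) with $\nu=\delta_1$, there is a market $\bA$ in which unit weights give $x$ and minimize $C$. Let $y=w\bA$, so that $C(y)\ge C(x)$. In the market made of $n$ copies of $\bA$, the position $y^n$ minimizes $B$. Lemma~\ref{lem:cramer} gives
\[
h(nI(\bA))=B(y^n)\ge Q(y^n)=C(y)^ne^{o(n)}\ge C(x)^ne^{o(n)} .
\]
For large $n$ this exceeds $b^n$. Therefore $I(\bA)<I(A)$, and
\[
B(x)\ge h(I(\bA))>h(I(A))=B(A)\ge Q(A)\ge p .
\]
Let $p$ increase to $C(x)/K$.
\end{proof}

For a fixed asset $A$ with positive edge in the Bennett model, Bentkus's binomial comparison \cite{Ben04} gives $Q(A^n)=O(n^{-1/2})\,C(A^n)$. By Theorem~\ref{thm:barrier}, a decoupling refinement of Bennett's inequality recovers at most a constant from this missing factor. Moreover, $C$ is the only decoupling tail bound that is everywhere at most $C$.

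\section{Classifying the consistent bounds}
\label{sct:classifying}

We now drop the comparison with a classical inequality and ask instead that the bound prefer safer positions. Say that $x$ \emph{dominates} $x'$ if their losses satisfy
\[
\sup_L\E\varphi(L)\le\sup_{L'}\E\varphi(L')\quad\text{for all nondecreasing convex }\varphi:\mathbb R\to\mathbb R .
\]
For known laws this is second-order stochastic dominance of the returns. A criterion is \emph{consistent} if $B(x)\le B(x')$ whenever $x$ dominates $x'$. This monotonicity is automatic when $B$ is an infimum of worst-case expectations of nondecreasing convex test functions.

For a probability measure $\nu$ on $(0,\infty)$, define
\begin{equation}
\label{eq:psi}
\psi_R(\lambda)=\int\frac{\Lambda_R(a\lambda)}{a}\,\nu(da),\qquad
J_\nu(x)=\max_{\lambda\ge0}\Big(\lambda t-\sum_i\psi_{R_i}(\lambda)\Big).
\end{equation}
Let $w_\nu(m,R)$ be the maximizer of $\lambda m-\psi_R(\lambda)$ over $\lambda\ge0$, which is unique by Lemma~\ref{lem:convex}. The point mass $\nu=\delta_1$ gives $J_\nu=-\ln C$.

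Our first result involves no criterion. Call a local rule $w$ \emph{wasteful} if, in some market, another allocation $\alpha$ with the same total budget dominates it even after paying a sure fee. That is, $\alpha\bA$ with its threshold reduced by some $\delta\in(0,\sum\alpha_im_i)$ dominates $w\bA$.

\begin{thm}
\label{thm:rules}
In any model, a local rule is not wasteful if and only if it equals $w_\nu$ for some probability measure $\nu$ on $(0,\infty)$.
\end{thm}

\begin{proof}
For a position $x$ put
\[
k_x(a)=\frac1a\sum_i\Lambda_{R_i}(a)-t=\frac1a\sup_L\ln\E e^{aL}.
\]
By Lemma~\ref{lem:convex}(a), $k_x$ extends continuously to the compact interval $[0,\infty]$, with $k_x(0)=-t$ and $k_x(\infty)=\sum s(R_i)-t$.

If $w=w_\nu$ were wasteful, exponential test functions would give $k_{\alpha\bA}+\delta\le k_{w\bA}$. Integrating against $\nu$ yields
\[
\sum_i\big(\psi_{R_i}(\alpha_i)-\alpha_im_i\big)+\delta\le\sum_i\big(\psi_{R_i}(w_i)-w_im_i\big).
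\]
This is impossible, since each $w_i$ minimizes its own term.

Conversely, suppose $w$ is not wasteful. Let $D$ be the convex hull of the pairs
\[
\big(k_{w(A)A}-k_{\lambda A},\ w(A)-\lambda\big),
\]
where $A$ ranges over assets with positive edge and $\lambda>0$. The first coordinate is a continuous function on $[0,\infty]$.

We claim that $D$ contains no pair $(g,0)$ with $g$ strictly positive. Suppose such a pair is a convex combination with coefficients $\theta_j>0$, assets $A_j$ and weights $\lambda_j$. Move the $\theta_j$ to nearby positive rationals. Then multiply all $\lambda_j$ by a common factor near $1$ to restore $\sum\theta_j\lambda_j=\sum\theta_jw(A_j)$. Strict positivity survives, because $k_{\lambda A}(a)=\lambda k_A(\lambda a)$ is jointly continuous on $(0,\infty)\times[0,\infty]$. Clearing denominators gives a market $\bA$ and an allocation $\alpha$ with the same budget as $w$ such that $k_{\alpha\bA}+\delta<k_{w\bA}$ for some $\delta>0$. Evaluation at $0$ shows that $\delta<\sum\alpha_im_i$. By Lemma~\ref{lem:replicate}, $w$ is wasteful in a market made of many copies of $\bA$. This proves the claim.

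The convex set $\{g:(g,0)\in D\}$ contains $0$ and misses the open cone of strictly positive functions. By the Hahn--Banach and Riesz theorems, there is a probability measure $\nu$ on $[0,\infty]$ such that $\ell(g):=\int g\,d\nu\le0$ on this set.

If $(g,b),(g',b')\in D$ and $b>0>b'$, the convex combination with second coordinate zero gives $\ell(g)/b\le\ell(g')/b'$. Both signs occur in $D$. Hence there is a real $\zeta$ with $\ell(g)\le\zeta b$ throughout $D$. Equivalently, for $0<m<s(R)$,
\begin{equation}
\label{eq:min}
w(m,R)\ \text{ minimizes }\ \psi_R(\lambda)-(m+\zeta)\lambda\ \text{ over }\lambda>0.
\end{equation}
Here $\psi_R$ is given by \eqref{eq:psi}, with the integrand read as $0$ at $a=0$ and as $\lambda s(R)$ at $a=\infty$.

It remains to remove $\zeta$ and the endpoints. Write $s=s(R)$ and $\beta=\nu((0,\infty])$. We have $\psi_R(\lambda)\le\beta s\lambda$, and the function in \eqref{eq:min} is bounded below. So $m+\zeta\le\beta s$. Letting $m\uparrow s$ gives $\zeta\le-(1-\beta)s$. Scaling $R$ makes $s$ arbitrarily large, so $\beta=1$ and $\zeta\le0$.

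The function in \eqref{eq:min} tends to $0$ as $\lambda\downarrow0$, so its minimum is at most $0$. Since $\psi_R(\lambda)\ge\nu(\{\infty\})s\lambda$, this gives $\nu(\{\infty\})s\le m+\zeta$. Letting $m\downarrow0$ shows that $\zeta=0$ and $\nu(\{\infty\})=0$. Thus $w=w_\nu$.
\end{proof}

Theorem~\ref{thm:rules} identifies the weights, and Theorem~\ref{thm:product} recovers the bound from them.

\begin{thm}
\label{thm:classify}
In any model, the consistent decoupling criteria are exactly the functions
\[
B(x)=h(J_\nu(x)),
\]
where $\nu$ is a probability measure on $(0,\infty)$ and $h$ is continuous and strictly decreasing on $(0,\infty)$.

In the Bennett and known-law models, such a $B$ is a tail bound if and only if
\[
h(u)\ge e^{-u/\kappa}\quad\text{for all }u>0,\qquad\text{where }\ \kappa=\int a^{-1}\nu(da)\in(0,\infty].
\]
In that case $B\ge C$. Hence $C$ is the smallest consistent decoupling tail bound in these two models.
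\end{thm}

\begin{proof}
Each $h(J_\nu)$ is a decoupling criterion by Lemma~\ref{lem:convex}(b). It is consistent because domination implies $k_x\le k_{x'}$, and $J_\nu(x)=\sup_{\lambda>0}\big(-\lambda\int k_x(a\lambda)\,\nu(da)\big)$.

Conversely, let $B$ be consistent and decouple with rule $w$. If $w$ were wasteful, the competing allocation would have a value at most $B(w\bA)$ after the fee, and a strictly smaller value before it. So $w=w_\nu$ by Theorem~\ref{thm:rules}. Given $x$, Lemma~\ref{lem:convex}(c) provides a market $\bA$ for which $w_\nu\bA$ is a multiple of $x$. Parts (a) and (b) of that lemma give $I(\bA)=J_\nu(x)$. By Theorem~\ref{thm:product},
\[
B(x)=B^*(\bA)=h(J_\nu(x)).
\]
The function $h$ is continuous because $h(nJ_\nu(m;R))=B((m;R)^n)$ is continuous in $m$ for every $n$.

For the second part, note that
\[
\lambda t-\sum_i\psi_{R_i}(\lambda)=\int\frac1a\Big(a\lambda t-\sum_i\Lambda_{R_i}(a\lambda)\Big)\nu(da)\le\kappa\ln\frac1{C(x)} .
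\]
So the condition on $h$ implies $B\ge C\ge Q$.

Now suppose $B\ge Q$, and fix $p\in(0,1)$. Both models have a risk $R$ for which $\Lambda_R$ is attained by a single two-point law with mass $p$ at $s=s(R)$. As $\lambda\to\infty$, $\lambda s-\Lambda_R(\lambda)$ increases to $\ln(1/p)$. By monotone convergence, $J_\nu(m;R)$ runs through $(0,\kappa\ln(1/p))$ as $m$ runs through $(0,s)$. Also $Q(m;R)\ge p$ for all these $m$. Thus $h(u)\ge p$ whenever $p<e^{-u/\kappa}$.
\end{proof}

For known laws, risk aversion need not be assumed. It is enough that a surely larger return is never ranked lower.

\begin{thm}
\label{thm:first}
In the known-law model, Theorems~\ref{thm:rules} and~\ref{thm:classify} remain true if domination is defined by all nondecreasing $\varphi$, that is, by first-order stochastic dominance.
\end{thm}

\begin{proof}
The arguments showing that $w_\nu$ is not wasteful and that $h(J_\nu)$ is consistent used only exponential test functions, so they still apply. For the converse, $k_x$ now extends continuously to $[-\infty,\infty]$. Repeat the proof of Theorem~\ref{thm:rules} on this interval, using the second part of Lemma~\ref{lem:replicate}. This gives \eqref{eq:min} with a measure $\nu$ on $[-\infty,\infty]$. Since $\Lambda_R(a\lambda)/a\le0$ for $a<0$, the estimate $\psi_R(\lambda)\le\beta s\lambda$ still holds and again forces $\beta=1$. The rest of both proofs is unchanged.
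\end{proof}

\section{An application in portfolio optimization}
\label{sct:portfolio}

We return to the Bennett model. An investment with mean $\mu$, variance at most $\sigma^2$ and floor $\mu-s$ is the asset $(m;R(\sigma,s))$ with $m=\mu-\tau$. Hoeffding's calculation \cite{Hoe63} gives the rule that minimizes $C$ in elementary form:
\[
w_{\delta_1}=\frac{s}{\sigma^2+s^2}\,\ln\frac{s(\sigma^2+ms)}{\sigma^2(s-m)} .
\]

The two-investment example in \cite{Jeb18} is the position $(56;R(25,5),R(20,95))$, for which that article reports a bound of $39.1\%$. Here $C$ is about $32.3\%$, attained near $\lambda=0.034$. By Theorem~\ref{thm:classify}, no consistent decoupling tail bound does better. Yet Cantelli's inequality gives $1025/4161\approx24.6\%$. Cantelli's bound decouples, with the mean-variance weights $m/\sigma^2$ \cite{Mar52,Roy52}. So the conclusion $B\ge C$ does not follow from decoupling alone.

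Every rule $w_\nu$ tends to infinity as $m\uparrow s$, by Lemma~\ref{lem:convex}(a). The mean-variance weight stays below $s/\sigma^2$. So does the weight in \cite{Jeb18}, because the derivative of $\ln G_{\rm Jeb}(\sigma^2/s^2,\lambda s)$ is at least $s$ for $\lambda\ge s/\sigma^2$. By Theorem~\ref{thm:rules}, both rules are wasteful.

We can also judge a local rule by its true worst-case shortfall probability, with no reference to any bound. Let $Q^*(\bA)=\inf_\alpha Q(\alpha\bA)$.

\begin{thm}
\label{thm:price}
The following hold in the Bennett model.
\begin{enumerate}
\item[(a)] The rule $w=m/\sigma^2$ satisfies $Q(w\bA)\le1/(1+\ln(1/Q^*(\bA)))$ in every market.
\item[(b)] For every local rule $w$ there is $c>0$ such that, for each $\varepsilon\in(0,1/2]$, some market has $Q^*(\bA)\le\varepsilon$ and $Q(w\bA)\ge c/\ln(1/\varepsilon)$.
\item[(c)] If $w$ is not wasteful, or is the rule of \cite{Jeb18}, then for each $\varepsilon\in(0,1/2]$ some market has $Q^*(\bA)\le\varepsilon$ and $Q(w\bA)\ge1-\varepsilon$.
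\end{enumerate}
\end{thm}

\begin{proof}
For (a), put $\Theta=\sum m_i^2/\sigma_i^2$. The position $w\bA$ has threshold $\Theta$ and variance at most $\Theta$. Cantelli's inequality gives $Q(w\bA)\le1/(1+\Theta)$. Since $m_i<s_i$, the risk $R(\sigma_i,s_i)$ contains a law with mass $(1+m_i^2/\sigma_i^2)^{-1}$ at $m_i$. If $Y_i=m_i$ for all $i$, no allocation beats the target. Hence $Q^*(\bA)\ge e^{-\Theta}$, which proves (a).

For the other parts let $A_s=(1;R(1,s))$, where $s\ge2$.

Suppose first that $w(A_s)\to0$ as $s\to\infty$. Take $n\ge1/\varepsilon$ copies of $A_s$ and one asset $A'=(1;R(\sigma,2))$ with $\sigma^2/(\sigma^2+4)\ge1-\varepsilon$. Investing equally in the copies of $A_s$ shows that $Q^*\le1/(1+n)\le\varepsilon$. Choose $s$ so large that $nw(A_s)\le w(A')$. Let the copies of $A_s$ have $Y=0$, and give $A'$ the two-point law of Theorem~\ref{thm:classical}. The rule's portfolio fails whenever this last variable equals $2$. Thus $Q(w\bA)\ge1-\varepsilon$, which also gives (b) in this case.

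Otherwise there is $M>1$ such that $1+w(A_2)/w(A_s)\le M$ for arbitrarily large $s$. Take $n$ copies of $A_2$ and $n$ copies of such an $A_s$, where
\[
n=\left\lceil\frac{\ln(1/\varepsilon)}{\ln(1/C(A_2))}\right\rceil,\qquad s\ge d:=n(M+1).
\]
Investing equally in the copies of $A_2$ shows that $Q^*\le C(A_2)^n\le\varepsilon$. To bound $Q(w\bA)$ from below, let those copies have $Y=0$. For the copies of $A_s$ take $Y_i=d(Z_i-d^{-2})$, where the $Z_i$ are independent Bernoulli variables with mean $d^{-2}$. These laws belong to $R(1,s)$. A single success gives $\sum Y_i\ge d-n/d\ge nM$, and then the portfolio fails. Therefore
\[
Q(w\bA)\ge1-(1-d^{-2})^n\ge\frac1{2n(M+1)^2},
\]
which proves (b).

For (c) we show that these rules fall under the first case. For fixed $\lambda>0$, we have $\Lambda_{R(1,s)}(\lambda)\ge\lambda s-\ln(1+s^2)\to\infty$. Fatou's lemma then gives $\psi_{R(1,s)}(\lambda)\to\infty$ for every $\nu$. The weight $w=w_\nu(A_s)$ satisfies $\psi_{R(1,s)}(w)/w\le1$, and $\psi_R(\lambda)/\lambda$ increases with $\lambda$. Hence $w_\nu(A_s)\to0$. By Theorem~\ref{thm:rules} this covers all rules that are not wasteful. The weight of \cite{Jeb18} satisfies the same inequality with $\nu=\delta_1$, because $G_{\rm Jeb}\ge G_{\rm Hoe}$.
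\end{proof}

Thus an exponentially small attainable shortfall probability can become merely polynomial under any local rule. In this worst-case sense, using the floors cannot improve the order of the guarantee given by the mean-variance rule, which ignores them.

\section{Conclusions}

For the criteria studied here, decoupled optimal weights force an additive formula for the optimal value. A decoupling refinement of Bennett's inequality can therefore improve on the optimal Chernoff bound by at most a factor $e$. In the Bennett and known-law models, a consistent decoupling tail bound cannot improve on it at all. In the Bennett model, every local rule is either wasteful or, in some markets, almost sure to fail under the worst-case laws while another portfolio is almost sure to succeed.

We do not claim that the constants $e$ and $4/3$ in Theorem~\ref{thm:barrier} are best possible. Our results also do not cover scores that depend on a market-wide parameter, such as the attainable confidence level. Such scores are a natural place to look for tractable portfolios based on sharper inequalities.

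\appendix

\section{Worst-case cumulant generating functions}

\begin{lem}
\label{lem:convex}
Let $\nu$ be a probability measure on $(0,\infty)$, and set $J_\nu(0;R)=0$.
\begin{enumerate}
\item[(a)] The function $\psi_R$ is strictly convex, and $\psi_R(\lambda)/\lambda$ increases continuously from $0$ to $s(R)$. The maximizer $w_\nu(m,R)$ is unique, is a local rule, and tends to infinity as $m\uparrow s(R)$. Moreover $J_\nu(m;R)=\int_0^mw_\nu(u,R)\,du$.
\item[(b)] The function $e^{-J_\nu}$ is a criterion, and $J_\nu(\alpha\bA)\le\sum_iJ_\nu(m_i;R_i)$, with equality for $\alpha=w_\nu$.
\item[(c)] For every position $(t;R_1,\ldots,R_n)$ there are $m_i\in(0,s(R_i))$ with $\sum m_i=t$ such that all $w_\nu(m_i,R_i)$ are equal.
\end{enumerate}
\end{lem}

\begin{proof}
Write $s=s(R)$. The function $\Lambda_R$ is convex and vanishes at $0$, with $0<\Lambda_R(a)\le as$ for $a>0$. Theorem~\ref{thm:classical} gives $\Lambda_R(a)=O(a^2)$ near $0$. Exchanging two suprema gives $\Lambda_R(a)/a\uparrow s$.

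To prove strict convexity, fix $a>0$ and take laws in $R$ that approach the supremum at $a$. Their second moments are bounded, so a subsequence converges weakly to a centered law on $(-\infty,s]$. For $b\ge0$, the function $e^{by}$ is bounded and continuous on that half-line. The cumulant generating function of the limit is therefore at most $\Lambda_R$, with equality at $a$. The limit is nondegenerate because $\Lambda_R(a)>0$. So $\Lambda_R$ is touched from below at every $a>0$ by a strictly convex function, and is itself strictly convex.

Integration and dominated convergence transfer these properties to $\psi_R$. In particular, its subgradients at positive points lie in $(0,s)$ and cover that interval. This gives the claims about $w_\nu$. The integral formula holds because $w_\nu(m,R)$ is a subgradient of the convex function $J_\nu(\cdot\,;R)$ at $m$.

For (b), $J_\nu$ is finite, convex and positive in $t$, with limit $0$ at $0$. It is thus continuous and strictly increasing. It is symmetric, and it is scale invariant because $\psi_{cR}(\lambda)=\psi_R(c\lambda)$. Finally,
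\[
J_\nu(\alpha\bA)=\max_{\lambda\ge0}\sum_i\big(\lambda\alpha_im_i-\psi_{R_i}(\lambda\alpha_i)\big),
\]
and each term is largest when $\lambda\alpha_i=w_\nu(m_i,R_i)$.

For (c), let $\lambda>0$ attain the maximum in \eqref{eq:psi}. Then $t$ is a subgradient of $\sum\psi_{R_i}$ at $\lambda$. So $t=\sum m_i$, where $m_i$ is a subgradient of $\psi_{R_i}$ at $\lambda$. This means $w_\nu(m_i,R_i)=\lambda$.
\end{proof}

\section{Large deviations for replicated positions}

Let $L_n$ denote a loss of $x^n$, and put $\gamma_x(y)=\sup_{a\ge0}a(y-k_x(a))$. Chernoff's bound reads $\Pr(L_n\ge ny)\le e^{-n\gamma_x(y)}$. The proofs in this appendix are valid for arbitrary real thresholds.

We use Cram\'er's theorem in the following form \cite[Section 2.2]{DZ98}. If $S_n$ is a sum of $n$ independent copies of an integrable variable $L$ that is bounded above, then for every real $z$,
\[
\lim_{n\to\infty}\frac1n\ln\Pr(S_n\ge nz)=-\sup_{a\ge0}\big(az-\ln\E e^{aL}\big).
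\]

\begin{lem}
\label{lem:cramer}
For $y<k_x(\infty)$, we have $\frac1n\ln\sup_{L_n}\Pr(L_n\ge ny)\to-\gamma_x(y)$. In particular, $Q(x^n)^{1/n}\to C(x)$ for every position $x$.
\end{lem}

\begin{proof}
Let $q_n(y)=\sup\Pr(L_n\ge ny)$, which is positive for $y<k_x(\infty)$. Adding independent losses gives
\[
q_{n+j}\Big(\frac{ny+jz}{n+j}\Big)\ge q_n(y)\,q_j(z).
\]
By Fekete's lemma, $\Gamma(y)=\lim-\frac1n\ln q_n(y)$ exists and is finite. It is nondecreasing and midpoint convex, hence convex. Chernoff's bound gives $\Gamma\ge\gamma_x$.

Let $a\ge0$ be a subgradient of $\Gamma$ at $y$. For any loss $L$ of $x$, put $z=\E Le^{aL}/\E e^{aL}$, so that $z<k_x(\infty)$. Cram\'er's theorem gives
\[
\Gamma(y)+a(z-y)\le\Gamma(z)\le az-\ln\E e^{aL}.
\]
Cancel $az$ and optimize over $L$ to obtain $\Gamma(y)\le a(y-k_x(a))\le\gamma_x(y)$.
\end{proof}

The second part of the next lemma is known; see \cite{AN09,MPST24}. It follows from the same proof as the first.

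\begin{lem}
\label{lem:replicate}
If $k_x<k_{x'}$ on $[0,\infty]$, then $x^n$ dominates $(x')^n$ for all large $n$. In the known-law model, if $k_x<k_{x'}$ on $[-\infty,\infty]$, the domination holds in the first-order sense.
\end{lem}

\begin{proof}
Let $t,t'$ be the thresholds and $M=k_x(\infty)$. By compactness, choose $\delta>0$ with $k_x+2\delta\le k_{x'}$ and $\delta-t\le M$. Let $y_j=j\delta-t$ for $j=1,\ldots,r$, where $r$ is the largest index with $y_r\le M$.

The function $\gamma_x$ is convex, zero at $-t$, positive beyond $-t$ and finite below $M$. It is therefore strictly increasing on $[-t,M]$, and
\[
\gamma_{x'}(y_j+\delta)\le\gamma_x(y_j-\delta)<\gamma_x(y_j).
\]
Also $y_j+\delta<k_{x'}(\infty)$. By Lemma~\ref{lem:cramer}, for large $n$ there are losses $L'_{n,j}$ of $(x')^n$ with
\[
\Pr\big(L'_{n,j}\ge n(y_j+\delta)\big)\ge r\,e^{-n\gamma_x(y_j)},\qquad j=1,\ldots,r.
\]
Let $\bar L_n$ have the uniform mixture of their laws, and put $u_0=n(\delta-t)$. The intervals $[y_j,y_j+\delta]$ cover $[\delta-t,M]$, and every loss $L_n$ of $x^n$ is at most $nM$. Hence
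\begin{equation}
\label{eq:tails}
\Pr(L_n\ge u)\le\Pr(\bar L_n\ge u)\qquad\text{for all }u\ge u_0 .
\end{equation}

Integrating \eqref{eq:tails} gives $\E(L_n-u)_+\le\E(\bar L_n-u)_+$ for $u\ge u_0$. For $u<u_0$, use the facts that $L_n$ has mean $-nt$ and variance at most $nV$ for a constant $V$. When $\sqrt{nV}\le n\delta$,
\[
\E(L_n-u)_+\le u_0-u+\sqrt{nV}\le-nt'-u\le\E(\bar L_n-u)_+ .
\]
These inequalities for all $u$ imply $\E\varphi(L_n)\le\E\varphi(\bar L_n)$ for every nondecreasing convex $\varphi$ \cite[Section 4.A]{SS07}. Since $\E\varphi(\bar L_n)\le\max_j\E\varphi(L'_{n,j})$, the first claim follows.

For known laws, $\bar L_n$ has the law of the only loss $L'_n$ of $(x')^n$. If the hypothesis holds on $[-\infty,\infty]$, the same argument applies to the pair $-L'_n,-L_n$, with a common small $\delta$. It gives $\Pr(L'_n\le u)\le\Pr(L_n\le u)$ for $u\le-n(t'+\delta)$. This range includes all $u\le u_0$. Together with \eqref{eq:tails}, this is first-order dominance.
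\end{proof}

\end{document}
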